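\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\sm}{\setminus}

\title{Entropic matroids and their excluded minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matroid is \emph{$q$-entropic} if its rank function is the entropy function, in base $q$, of random variables on $q$ symbols. We study the analogue of Rota's conjecture for these matroids. For all $q$ and $k$, we prove that the $q$-entropic matroids of branch-width at most $k$ are well-quasi-ordered by minors, and that only finitely many excluded minors for being $q$-entropic have branch-width at most $k$. For every $q\equiv 2\pmod 4$ we prove the full analogue of Rota's conjecture: the class of $q$-entropic matroids has finitely many excluded minors. For these $q$, it follows that entropies close to integers round to a $q$-entropic matroid, with a tolerance independent of the number of variables.
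\end{abstract}

\section{Introduction}

Rota conjectured that representability over a fixed finite field is characterized by finitely many excluded minors. If vectors over a field of order $q$ are replaced by random variables on $q$ symbols, and dimension by entropy, one obtains the $q$-entropic matroids. They are defined for every integer $q\ge2$, and they are the matroids of almost affine codes and of ideal secret-sharing schemes. Abbe and Spirkl~\cite{AS} showed that they form a minor-closed class and used excluded minors to compare them with linear matroids. This raises the question whether Rota's finiteness needs a field at all, or only a finite alphabet. We answer it for matroids of bounded branch-width over every alphabet, and without any restriction on the matroid when $q\equiv2\pmod4$.

\subsection{Definitions}

We follow Oxley~\cite{Ox}. All matroids are finite and are counted up to isomorphism. An \emph{excluded minor} for a minor-closed class is a matroid outside the class whose proper minors all belong to it. A quasi-order $\preceq$ is a \emph{well-quasi-order} if every infinite sequence $a_1,a_2,\dots$ has terms $a_i\preceq a_j$ with $i<j$. For matroids, the order is always the minor order.

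For a matroid $M=(E,r)$ and disjoint $X,Y\subseteq E$, put
\[
I(X;Y)=r(X)+r(Y)-r(X\cup Y),\qquad \lambda(X)=I(X;E\sm X).
\]
We have $0\le I(X;Y)\le\lambda(A)$ whenever $X\subseteq A$ and $Y\subseteq E\sm A$.

A \emph{branch-decomposition} of $M$ is a tree with degrees one and three whose leaves are the elements of $E$. Each edge \emph{displays} the two sets $A$ and $E\sm A$ into which it splits the leaves, and has \emph{width} $\lambda(A)+1$. The \emph{branch-width} of $M$ is the minimum, over such trees, of the largest width of an edge. It does not increase under taking minors. We need two theorems of Geelen, Gerards and Whittle.

\begin{theorem}[\cite{GGW02}]\label{thm:linked}
A matroid with at least two elements and branch-width at most $k$ has a branch-decomposition with all widths at most $k$ and with the following property. If $A\subseteq A'$ are displayed by edges $f$ and $f'$, then some edge on the path from $f$ to $f'$, ends included, has width $1+\min\{\lambda(Z):A\subseteq Z\subseteq A'\}$.
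\end{theorem}

\begin{theorem}[\cite{GGW07}]\label{thm:grid}
For every $q\ge2$ and every planar graph $\Gamma$, the matroids with no minor isomorphic to $U_{2,q+2}$, $U_{q,q+2}$ or $M(\Gamma)$ have bounded branch-width.
\end{theorem}

\subsection{Entropic Matroids}

Let $q\ge2$. A matroid $M=(E,r)$ is \emph{$q$-entropic} if there are random variables $(\xi_e)_{e\in E}$ with values in $[q]$ such that $H(\xi_S)=r(S)$ for all $S\subseteq E$, where $H$ is the Shannon entropy in base $q$. In this case $I(X;Y)$ is a mutual information.

The random vector is then uniform on its support $\C\subseteq[q]^E$, which we call a \emph{code for $M$}. Its projection $\C_S$ to a set $S$ has $q^{r(S)}$ words, and each of them extends to exactly $q^{r(E)-r(S)}$ codewords; see References~\cite{AS,Ma99,SA}. We use the following consequences.
\begin{enumerate}
\item Two codewords that agree on $S$ agree on $\cl(S)$. Hence the set of coordinates on which two codewords agree is a flat.
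\item Every assignment of symbols to a basis extends to a unique codeword.
\item Dropping coordinate $e$ gives a code for $M\sm e$. Doing so after keeping only the words with one given symbol occurring at $e$ gives a code for $M/e$.
\end{enumerate}

The matroid $U_{2,q+2}$ is not $q$-entropic~\cite{AS}. Neither is $U_{q,q+2}$, since its code would give $q^q$ disjoint Hamming balls of radius one, each of size $q^2+q-1$, in $[q]^{q+2}$. Thus Theorem~\ref{thm:grid} applies to $q$-entropic matroids.

\subsection{Results}

Fix any $q\ge2$ and $k$. We prove that the $q$-entropic matroids of branch-width at most $k$ are well-quasi-ordered, and that only finitely many excluded minors for being $q$-entropic have branch-width at most $k$ (Theorem~\ref{thm:wqo}). Consequently, every minor-closed class of $q$-entropic matroids that omits the cycle matroid of some planar graph has finitely many excluded minors (Corollary~\ref{cor:planar}).

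For $q\equiv2\pmod4$, we prove that the whole class of $q$-entropic matroids has finitely many excluded minors (Theorem~\ref{thm:rota}). The additional ingredient is that, for these $q$ other than $2$, every 3-connected $q$-entropic matroid with a wheel minor of rank $q+1$ is regular. To our knowledge, this is the first infinite set of alphabet sizes for which the number of excluded minors is shown to be finite. We do not settle the unrestricted question for other $q$. The last section applies both theorems to distributions whose entropies are only approximately integral.

\section{Further Related Literature}

Entropic matroids were studied through secret sharing by Brickell and Davenport~\cite{BD}, through codes by Simonis and Ashikhmin~\cite{SA}, and through partitions by Mat\'u\v{s}~\cite{Ma99}. For small alphabets they coincide with classes of linear matroids. Being $q$-entropic is equivalent to being $\F_q$-representable for $q=2,3$~\cite{BC,Ma99,AS}, for $q=4$~\cite{KK4,BBFM} and for $q=5$~\cite{KK5}, and the 6-entropic matroids are the regular ones~\cite{BBFM}. This gives finite lists of excluded minors for $q=2,3,4,6$. Such an identification cannot work for all $q$, since the non-Pappus matroid is 9-entropic~\cite{SA}. The almost entropic matroids, for which the alphabet is unbounded, have infinitely many excluded minors~\cite{Ma18}.

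The closest results to ours concern matroids over a fixed finite field. Under a bound on branch-width, well-quasi-ordering is due to Geelen, Gerards and Whittle~\cite{GGW02}, and finiteness of the set of excluded minors to Geelen and Whittle~\cite{GW}. A proof of Rota's conjecture was announced in Reference~\cite{GGW14}. In the linear setting, the two sides of a separation interact through the intersection of their spans, which is a finite space of bounded size. Random variables need not have such a common part~\cite{GK}, and Section~\ref{sec:sep} supplies a substitute. The tree argument of Section~\ref{sec:bw} then follows the scheme of Reference~\cite{GGW02}. Our notion of a state is a variant of the equivalences used by Kr\'al'~\cite{Kr} and by Funk, Mayhew and Newman~\cite{FMN}.

\section{Separations of Entropic Matroids}\label{sec:sep}

The aim of this section is Lemma~\ref{lem:states}. It says that subsets of one side of a low-order separation can behave in only boundedly many ways towards the other side. It also says that, along a suitable nested sequence of separations, these behaviours are transported bijectively at all but boundedly many steps.

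Let $M=(E,r)$ be a matroid and $A\subseteq A'\subseteq E$. A \emph{link} from $A$ to $A'$ is a set $D$ that is a basis of $A'\sm A$ both in $M/A$ and in $M/(E\sm A')$. Links are provided by the following form of Tutte's linking theorem.

\begin{lemma}\label{lem:link}
Let $A,B\subseteq E$ be disjoint and let $\kappa=\min\{\lambda(Z):A\subseteq Z\subseteq E\sm B\}$. There is a set $D\subseteq E\sm(A\cup B)$, independent in both $M/A$ and $M/B$, with
\[|D|=\kappa+r(E)-r(A)-r(B).\]
If $\lambda(A)=\lambda(B)=\kappa$, then $D$ is a link from $A$ to $E\sm B$.
\end{lemma}
\begin{proof}
By the matroid intersection theorem, the largest common independent set has size $\min_Z\bigl(r(Z)-r(A)+r(E\sm Z)-r(B)\bigr)$, taken over $A\subseteq Z\subseteq E\sm B$. This is the stated number. If $\lambda(A)=\lambda(B)=\kappa$, it equals both $r(E\sm B)-r(A)$ and $r(E\sm A)-r(B)$.
\end{proof}

A \emph{chain} of length $m$ consists of sets $A_1\subseteq\dots\subseteq A_m\subseteq E$ together with links $D_s$ from $A_s$ to $A_{s+1}$. The sets $A_s$ need not be distinct. We write $B_s=E\sm A_s$ and $D_{st}=D_s\cup\dots\cup D_{t-1}$ for $s\le t$. Then $D_{st}$ is a link from $A_s$ to $A_t$, so every subsequence of a chain is again a chain. Since
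\[r(A_t)=r(A_s)+|D_{st}|,\qquad r(B_s)=r(B_t)+|D_{st}|,\]
the value $\lambda(A_s)$ is independent of $s$. We call it the \emph{order} of the chain. For $X\subseteq A_s$ and $Y\subseteq B_t$, adding $D_{st}$ to either set raises its rank by $|D_{st}|$, and therefore
\begin{equation}\label{eq:move}
I(X\cup D_{st};Y)=I(X;D_{st}\cup Y).
\end{equation}

The next lemma is the only place in Sections~\ref{sec:sep} and~\ref{sec:bw} where we work with the code. It splices the left part of one hyperplane to the right part of another.

\begin{lemma}\label{lem:splice}
Consider a chain of order at most $k$ and length $m>q^{kh}$ in a $q$-entropic matroid. For each $s\in[m]$, let $H_s^1,\dots,H_s^h$ be hyperplanes, each containing neither $A_s$ nor $B_s$. Then there are $s<t$ and flats $F^1,\dots,F^h$ such that, for all $j$,
\[F^j\cap A_s=H_s^j\cap A_s,\qquad D_{st}\subseteq F^j,\qquad F^j\cap B_t=H_t^j\cap B_t.\]
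\end{lemma}
\begin{proof}
Let $\C$ be a code for the matroid and put
\[\Omega=\C_{A_1}\times[q]^{D_{1m}}\times\C_{B_m},\qquad\text{so that}\qquad|\Omega|=q^{r(A_m)+r(B_m)}\le q^{r(E)+k}.\]
For codewords $x,y$, let $\omega_s(x,y)\in\Omega$ be the word that equals $x$ on $A_1\cup D_{1s}$ and equals $y$ on $D_{sm}\cup B_m$. These two sets span $A_s$ and $B_s$ respectively. Hence $\omega_s(x,y)$ determines $x$ on $A_s$ and $y$ on $B_s$.

Let $P_s^j$ be the set of ordered pairs of distinct codewords that agree on $H_s^j$. There are $(q-1)q^{r(E)}$ such pairs, and each agrees exactly on $H_s^j$. The map $\omega_s$ is injective on $P_s^j$. Indeed, $\omega_s(x,y)$ determines both words on $H_s^j$. It therefore determines $x$ on the spanning set $H_s^j\cup A_s$ and $y$ on the spanning set $H_s^j\cup B_s$.

Each of the $m$ sets $\omega_s(P_s^1)\times\dots\times\omega_s(P_s^h)$ thus has density at least $q^{-kh}$ in $\Omega^h$. Two of them meet, say those with indices $s<t$. Fix $j$, and take $(x,y)\in P_s^j$ and $(x',y')\in P_t^j$ with $\omega_s(x,y)=\omega_t(x',y')$. Then
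\[x'=x\text{ on }A_s,\qquad x'=y\text{ on }D_{st},\qquad y=y'\text{ on }B_t.\]
The flat $F^j$ on which $x'$ and $y$ agree has the required properties.
\end{proof}

The lemma records both which elements lie in the spliced flats and which do not. This lets us control ranks from above and from below.

\begin{lemma}\label{lem:rec}
Consider a chain of order at most $k$ and length greater than $(k+1)^2q^{2k^2}$ in a $q$-entropic matroid. For each $s$, let $X_s\subseteq A_s$ and $Y_s\subseteq B_s$. Then there are $s<t$ with
\begin{equation}\label{eq:rec}
I(X_s;D_{st}\cup Y_t)=I(X_s;Y_s).
\end{equation}
\end{lemma}
\begin{proof}
Replacing $X_s$ by one of its bases does not change $I(X_s;Y)$ for any $Y\subseteq B_s$. Nor does adding to $X_s$ an element outside $\cl(X_s\cup B_s)$. The symmetric statements hold for $Y_s$. In view of \eqref{eq:move}, we may therefore assume that all $X_s$ and $Y_s$ are independent and that all $X_s\cup B_s$ and $A_s\cup Y_s$ are spanning. Then
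\[
\beta_s:=r(B_s)-|Y_s|\le k,\qquad \gamma_s:=r(E)-r(X_s\cup Y_s)\le r(A_s)-|X_s|\le k.
\]
Pass to a subchain of length greater than $q^{2k^2}$ on which these non-negative integers have constant values $\beta$ and $\gamma$. For $s<t$, the set $D_{st}\cup Y_t$ is now independent of size $|Y_s|$. It suffices to find $s<t$ such that $X_s\cup D_{st}\cup Y_t$ has rank $r(E)-\gamma$.

Extend $Y_s$ to a basis of $X_s\cup Y_s$, and then to a basis of $M$ by adding a set $W_s\subseteq A_s$. Write the resulting basis as $U_s\cup Y_s$ with $W_s\subseteq U_s\subseteq A_s$. Choose $T_s\subseteq U_s$ such that $U_s\sm T_s$ is a basis of $M/B_s$. Then $|W_s|=\gamma$ and $|T_s|=\beta$. For $u\in W_s\cup T_s$, consider the hyperplane
\[H_s(u)=\cl\bigl((U_s\sm u)\cup Y_s\bigr).\]
It omits $u\in A_s$. It contains $X_s$ if $u\in W_s$, and it contains $U_s\sm T_s$ if $u\in T_s$. In either case its union with $B_s$ is spanning, so it does not contain $B_s$.

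Apply Lemma~\ref{lem:splice} to these lists of $\gamma+\beta\le2k$ hyperplanes, allowing repetitions. Every hyperplane in list $t$ contains $Y_t$. We obtain $s<t$ such that
\begin{equation}\label{eq:avoid}
u\notin\cl\bigl((H_s(u)\cap A_s)\cup D_{st}\cup Y_t\bigr)\qquad\text{for all }u\in W_s\cup T_s.
\end{equation}
By \eqref{eq:avoid}, no circuit in $U_s\cup D_{st}\cup Y_t$ meets $T_s$. Also $(U_s\sm T_s)\cup D_{st}\cup Y_t$ is independent, because $U_s\sm T_s$ is independent in $M/B_s$. So $U_s\cup D_{st}\cup Y_t$ is independent of size $|U_s|+|Y_s|$, and is a basis.

Put $Z=X_s\cup D_{st}\cup Y_t$. We have just shown that $Z\cup W_s$ is spanning. By \eqref{eq:avoid}, no $u\in W_s$ is spanned by $Z\cup(W_s\sm u)$. Hence $r(Z)=r(E)-\gamma$.
\end{proof}

To treat excluded minors, we need a slightly larger class. Call $(M,e)$ a \emph{$q$-entropic pair} if both $M\sm e$ and $M/e$ are $q$-entropic. Any element of a $q$-entropic matroid, or of an excluded minor for being $q$-entropic, gives such a pair. A chain \emph{avoids $e$} if $e\notin A_s$ for all $s$.

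\begin{lemma}\label{lem:pair}
For all $q$ and $k$ there is an integer $m_1$ with the following property. Let $(M,e)$ be a $q$-entropic pair, and consider a chain in $M$ of order at most $k$ and length $m_1$ that avoids $e$. For each $s$, let $X_s,X_s'\subseteq A_s$ and $Y_s\subseteq B_s$. Then there are $s<t$ such that \eqref{eq:rec} holds both for $X_s$ and with $X_s'$ in place of $X_s$.
\end{lemma}
\begin{proof}
We first obtain \eqref{eq:rec} for the sets $X_s$ alone, in any such chain of length $m_0=8(k+1)^2q^{2k^2}+1$. Pass to a subchain, of length greater than $(k+1)^2q^{2k^2}$, on which the following are constant: the truth of $e\in Y_s$, the number $r(A_s\cup e)-r(A_s)$, and the number $r(B_s)-r(B_s\sm e)$. On this subchain,
\[r(B_s\sm e)-r(B_t\sm e)=|D_{st}|=r(A_t\cup e)-r(A_s\cup e).\]
The set $D_{st}$ is independent in $M/(B_t\sm e)$ and spans $A_t\sm A_s$ in $M/(A_s\cup e)$. The two equalities show that it is a basis of $A_t\sm A_s$ in both. So we have a chain in $M\sm e$ and in $M/e$, of order at most $k$ in each.

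If $e\notin Y_s$, apply Lemma~\ref{lem:rec} to $M\sm e$. If $e\in Y_s$, apply it to $M/e$ and use, on both sides of \eqref{eq:rec}, the identity
\[I_M(X_s;Y)=I_{M/e}(X_s;Y\sm e)+I_M(X_s;\{e\})\qquad(e\in Y\subseteq B_s).\]

Now let $m_1$ be the Ramsey number $R(m_0,m_0)$, and colour the pairs $s<t$ according to whether \eqref{eq:rec} holds for $X_s$. It cannot fail on all pairs among $m_0$ indices, so it holds on all pairs among some $m_0$ indices. Apply the first part to these indices and the sets $X_s'$.
\end{proof}

For $A\subseteq E$, call $X,X'\subseteq A$ \emph{equivalent at $A$} if $I(X;Y)=I(X';Y)$ for all $Y\subseteq E\sm A$. The equivalence classes are the \emph{states} of $A$. By \eqref{eq:move}, a link $D$ from $A$ to $A'$ induces a map $X\mapsto X\cup D$ from the states of $A$ to those of $A'$. We call the link \emph{exact} if this map is a bijection.

\begin{lemma}\label{lem:states}
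Let $(M,e)$ be a $q$-entropic pair, let $m_1$ be as in Lemma~\ref{lem:pair}, and put $K=(k+1)^{m_1}$.
\begin{enumerate}
\item[(i)] Every set $A\subseteq E\sm e$ with $\lambda(A)\le k$ has at most $K$ states.
\item[(ii)] In every chain of order at most $k$ that avoids $e$, fewer than $m_1K$ of the links $D_s$ fail to be exact.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $A$ has more than $K$ states. We choose sets for $s=m_1,m_1-1,\dots,1$ in turn. Given $Y_t\subseteq E\sm A$ for $t>s$, the vector $(I(X;Y_t))_{t>s}$ takes at most $K$ values as $X$ ranges over subsets of $A$. Choose inequivalent sets $X_s,X_s'$ with the same vector, and choose $Y_s\subseteq E\sm A$ with $I(X_s;Y_s)\ne I(X_s';Y_s)$. These sets contradict Lemma~\ref{lem:pair} for the chain with all $A_s=A$ and all $D_s=\emptyset$. This proves (i).

For (ii), suppose that the map induced by $D_s$ is not injective. Then there are $X_s,X_s'\subseteq A_s$ and $Y_s\subseteq B_s$ such that $I(X_s;Y_s)\ne I(X_s';Y_s)$, while $X_s\cup D_s$ and $X_s'\cup D_s$ are equivalent at $A_{s+1}$. By \eqref{eq:move},
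\[I(X_s;D_{st}\cup Y)=I(X_s';D_{st}\cup Y)\qquad\text{for all }t>s\text{ and }Y\subseteq B_t.\]
Lemma~\ref{lem:pair} shows that there are fewer than $m_1$ such indices $s$. The other indices form at most $m_1$ intervals. Within an interval all maps are injective, and each non-surjective one increases the number of states. By (i), this happens at most $K-1$ times per interval.
\end{proof}

\section{The Case of Bounded Branch-Width}\label{sec:bw}

This section is devoted to the following theorem.

\begin{theorem}\label{thm:wqo}
Let $q\ge2$ and $k\ge1$. The matroids $M$ of branch-width at most $k$ for which $(M,e)$ is a $q$-entropic pair for some $e$ are well-quasi-ordered. In particular:
\begin{enumerate}
\item[(i)] the $q$-entropic matroids of branch-width at most $k$ are well-quasi-ordered;
\item[(ii)] only finitely many excluded minors for the class of $q$-entropic matroids have branch-width at most $k$.
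\end{enumerate}
\end{theorem}

We use a lemma on trees of Robertson and Seymour, in the form for cubic trees from Reference~\cite{GGW02}. It is stated there for edges; we identify a vertex with the edge above it.

\begin{theorem}[\cite{RS,GGW02}]\label{thm:trees}
Consider a countable disjoint union of finite rooted trees in which every non-leaf $v$ has two children $v'$ and $v''$. Let $\mu$ map the vertices to a finite linearly ordered set. Let $\preceq$ be a quasi-order on the vertices, with no infinite strictly descending sequence, such that $u\preceq v$ whenever $u$ is a descendant of $v$ and $\mu(w)\ge\mu(u)=\mu(v)$ for all $w$ on the path between them. If the leaves are well-quasi-ordered and the roots are not, then there is an infinite antichain $v_1,v_2,\dots$ of non-leaves with $v_1'\preceq v_2'\preceq\cdots$ and $v_1''\preceq v_2''\preceq\cdots$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:wqo}]
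Let $(M_i,e_i)$, $i\ge1$, be $q$-entropic pairs of branch-width at most $k$. We may assume that each has at least two elements. Take a branch-decomposition of $M_i$ as in Theorem~\ref{thm:linked}, delete the leaf $e_i$, and root the remaining tree at its neighbour $\rho_i$. For a vertex $v$, let $A_v$ be the set of elements at or below $v$. Ranks and states of subsets of $A_v$ always refer to the matroid whose tree contains $v$. Let $m_1$ and $K$ be as in Lemma~\ref{lem:states}.

\emph{Labels.} Given $v$, consider its nearest proper ancestor $w$ with $\lambda(A_w)\le\lambda(A_v)$. If $w$ exists and $\lambda(A_w)=\lambda(A_v)$, put $v^+=w$; otherwise leave $v^+$ undefined. When $v^+$ is defined, Theorem~\ref{thm:linked} and Lemma~\ref{lem:link} give a link $D_v$ from $A_v$ to $A_{v^+}$, which we fix. The sequence $v,v^+,v^{++},\dots$ then defines a chain avoiding $e_i$. Let $b(v)$ be the number of its links that are not exact. We have $b(v)<m_1K$, so the labels
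\[\mu(v)=(\lambda(A_v),b(v))\]
lie in a finite set, which we order lexicographically.

Working down from the roots, number the states of each $A_v$ by distinct elements of $[K]$, and write $\sigma_v(X)$ for the number of the state of $X$. If $D_v$ is defined and exact, use $\sigma_v(X)=\sigma_{v^+}(X\cup D_v)$. Otherwise use any numbering.

\emph{The quasi-order.} Write $u\preceq v$ if there are an injection $\iota:A_u\to A_v$ and a set $D\subseteq A_v\sm\iota(A_u)$ such that
\begin{equation}\label{eq:order}
r(\iota(X)\cup D)=r(X)+|D|,\qquad\sigma_v(\iota(X)\cup D)=\sigma_u(X)\qquad\text{for all }X\subseteq A_u.
\end{equation}
This relation is reflexive and transitive. If $u\preceq v$ and $|A_u|=|A_v|$, then also $v\preceq u$, so there is no infinite strictly descending sequence. The leaves fall into finitely many equivalence classes and are thus well-quasi-ordered.

Suppose that $u$ is a descendant of $v$ and that $\mu(w)\ge\mu(u)=\mu(v)$ along the path between them. The first coordinates show that $v$ occurs in the sequence $u,u^+,u^{++},\dots$. Since $b(u)=b(v)$, all links from $u$ to $v$ in this sequence are exact. Their union $D$ and the inclusion map satisfy \eqref{eq:order}, so $u\preceq v$.

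\emph{Composition.} Let $v$ be a non-leaf, $X'\subseteq A_{v'}$ and $X''\subseteq A_{v''}$. The number $I(X';X'')$ depends only on the states of $X'$ and $X''$. So does the state of $X'\cup X''$ at $A_v$, by the identity
\[I(X'\cup X'';Y)=I(X';X''\cup Y)+I(X'';Y)-I(X';X'')\]
and its version with $X'$ and $X''$ exchanged. Thus $v$ has a \emph{table}, namely the partial function on $[K]^2$ given by
\[\bigl(\sigma_{v'}(X'),\sigma_{v''}(X'')\bigr)\longmapsto\bigl(\sigma_v(X'\cup X''),\,I(X';X'')\bigr).\]
There are finitely many possible tables.

Suppose that $u$ and $v$ have the same table, and that $u'\preceq v'$ and $u''\preceq v''$, with witnesses $(\iota',D')$ and $(\iota'',D'')$. Put $\iota=\iota'\cup\iota''$ and $D=D'\cup D''$. For $X=X'\cup X''$ with $X'\subseteq A_{u'}$ and $X''\subseteq A_{u''}$, the common table gives $\sigma_v(\iota(X)\cup D)=\sigma_u(X)$ and
\[r(\iota(X)\cup D)=r(X')+|D'|+r(X'')+|D''|-I(X';X'')=r(X)+|D|.\]
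So $u\preceq v$. Hence the antichain of Theorem~\ref{thm:trees} cannot exist, and the roots are well-quasi-ordered.

\emph{The last element.} For $X\subseteq A_{\rho_i}$, the number $r(X\cup e_i)-r(X)$ is a function of $\sigma_{\rho_i}(X)$. Pass to an infinite subsequence on which this function is the same, and find in it $i<j$ with $\rho_i\preceq\rho_j$. Extend $\iota$ by $\iota(e_i)=e_j$. The rank identity in \eqref{eq:order} then holds for all $X\subseteq E(M_i)$, so $M_i$ is isomorphic to a restriction of $M_j/D$. This proves the first assertion and (i). Excluded minors form an antichain, which gives (ii).
\end{proof}

\begin{corollary}\label{cor:planar}
Let $q\ge2$, and let $\mathcal M$ be a minor-closed class of $q$-entropic matroids that omits the cycle matroid of some planar graph. Then $\mathcal M$ is well-quasi-ordered and has finitely many excluded minors among all matroids.
\end{corollary}
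\begin{proof}
By Theorem~\ref{thm:grid}, the class has bounded branch-width. Adding one element raises each value of $\lambda$ by at most one, so its excluded minors also have bounded branch-width. Every element of an excluded minor gives a $q$-entropic pair. Now apply Theorem~\ref{thm:wqo}.
\end{proof}

\section{The Case \boldmath{$q\equiv2\pmod4$}}\label{sec:euler}

For these alphabet sizes we can remove the bound on branch-width from Theorem~\ref{thm:wqo}(ii). Let $\mathcal W_n$ be the cycle matroid of the wheel with $n$ spokes.

\begin{theorem}\label{thm:rota}
Let $q\equiv2\pmod4$.
\begin{enumerate}
\item[(i)] The class of $q$-entropic matroids has finitely many excluded minors.
\item[(ii)] If $q>2$, then every 3-connected $q$-entropic matroid with a $\mathcal W_{q+1}$-minor is regular.
\end{enumerate}
\end{theorem}

We first rule out several matroids on seven elements, and then show that a non-regular 3-connected matroid with a large wheel minor contains one of them or a long line. The starting point is the solution of the generalized associativity equation.

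\begin{theorem}[Acz\'el, Belousov and Hossz\'u~\cite{ABH}; Mat\'u\v{s}~\cite{Ma99}]\label{thm:k4}
After renaming the symbols separately in each coordinate, every code for $M(K_4)$ on $q$ symbols consists of the words
$(x_{ij})_{i<j}=(g_i^{-1}g_j)_{i<j}$ with $g_1,\dots,g_4\in G$, for some group $G$ of order $q$.
\end{theorem}

With the convention $x_{ji}=x_{ij}^{-1}$, the product of the symbols around any cycle of $K_4$ is $1$. Suppose now that $\C$ is a code for $M$, where $M\sm z$ or $M/z$ is $M(K_4)$. Derive from $\C$ a code $\C'$ for this minor, and rename the symbols as in Theorem~\ref{thm:k4}. If a cycle $Z$ of $K_4$ is also a circuit of $M$, then $\C'_Z\subseteq\C_Z$ and both sets have size $q^{|Z|-1}$. Consequently,
\begin{equation}\label{eq:cycle}
\text{the product around $Z$ is $1$ for every word of $\C$.}
\end{equation}
The next proof is the classical parity argument against transversals in group tables; see Reference~\cite{HP}.

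\begin{lemma}\label{lem:parity}
Let $q\equiv2\pmod4$, and let $M$ be $q$-entropic with $M\sm z$ or $M/z$ isomorphic to $M(K_4)$. If $Z$ is a circuit of both this minor and $M$, then $Z$ meets every cocircuit of $M$ in an even number of elements.
\end{lemma}
\begin{proof}
Let $\pi:G\to\mathbb Z_2$ send $g$ to the parity of left multiplication by $g$. This homomorphism is onto, since an involution acts as a product of $q/2$ transpositions. Hence $\sum_{g\in G}\pi(g)=q/2=1$ in $\mathbb Z_2$.

By \eqref{eq:cycle}, every codeword satisfies $\sum_{f\in Z}\pi(x_f)=0$. Given a hyperplane $F$, sum this equation over the $q$ codewords with a fixed restriction to $F$. A coordinate in $F$ is constant and contributes $0$. A coordinate outside $F$ takes each value once and contributes $1$. So $|Z\sm F|$ is even.
\end{proof}

Representations of the Fano plane $F_7$ were analysed in Reference~\cite{Ma99}, and its dual is treated for three and five symbols in References~\cite{AS,KK5}. We include a short proof of what we need.

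\begin{lemma}\label{lem:fano}
If $F_7$ or $F_7^*$ is $q$-entropic, then $q$ is a power of two.
\end{lemma}
\begin{proof}
It suffices to show that $h^2=1$ for all $h\in G$.

The matroid $F_7$ is $M(K_4)$ with an element $z$ spanned by each pair of disjoint edges. Thus multiplying two of $g_1,\dots,g_4$ on the left by the same element does not change $x_z$. Multiply $g_1,g_2$ by $h$, then $g_1,g_3$ by $h$, and then $g_2,g_3$ by $h^{-1}$. The net effect is to replace $g_1$ by $h^2g_1$. The codeword is unchanged on the basis $\{z,23,24\}$, hence also at $12$, and so $h^2=1$.

For the dual, $F_7^*/z=M(K_4)$, and the circuits of $F_7^*$ avoiding $z$ are the three 4-cycles of $K_4$. So $\{12,14,24,34\}$ is a basis, and some codeword has $x_{12}=h$ and $x_{14}=x_{24}=x_{34}=1$. By \eqref{eq:cycle}, it satisfies $x_{12}x_{23}=1$, $x_{12}=x_{13}$ and $x_{13}=x_{23}$. Again $h^2=1$.
\end{proof}

A subset $S$ of a matroid $N$ is a \emph{theta} if $N|S$ is a series extension of $U_{1,3}$, and a \emph{tetrahedron} if $N|S$ is a series extension of $M(K_4)$; trivial extensions are allowed. Now let $N=M/z$. Borrowing a term from biased graphs, call a circuit of $N$ \emph{balanced} if it is a circuit of $M$. Call a theta of $N$ \emph{skew} if none of its three circuits is balanced. Every circuit of $M$ avoiding $z$ is a union of circuits of $N$, which gives the following.
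\begin{itemize}
\item[$(*)$] A subset of $E(N)$ containing exactly one circuit of $N$ is dependent in $M$ if and only if that circuit is balanced.
\end{itemize}

\begin{lemma}\label{lem:seven}
Let $q\equiv2\pmod4$, and suppose that $M/z=M(K_4)$ has a skew theta. Then $M^*$ is not $q$-entropic. If in addition some cycle of $K_4$ is balanced, then $M$ is not $q$-entropic.
\end{lemma}
\begin{proof}
The skew theta is $\Theta=E(K_4)\sm f$ for an edge $f$. It has nullity two in $M/z$, so it is dependent in $M$, and by $(*)$ it is a circuit of $M$. It contains the three edges at a vertex not incident with $f$. These edges form a circuit of $M^*\sm z\cong M(K_4)$ that meets the cocircuit $\Theta$ of $M^*$ in three elements. By Lemma~\ref{lem:parity}, $M^*$ is not $q$-entropic.

Now let $Z$ be a balanced cycle, chosen to be a triangle if possible. Every balanced cycle contains $f$. We find a spanning tree of $K_4$ whose three non-tree edges lie in $Z$ and have unbalanced fundamental cycles.

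Suppose first that $Z$ is the triangle $123$ and $f=12$. The triangles $134$ and $234$ avoid $f$, so they are unbalanced. The triangle $124$ is unbalanced too, since otherwise circuit elimination in $M$ would make the cycle $1324$ balanced. Take the tree $\{14,24,34\}$. Otherwise no triangle is balanced, and we may assume that $Z=1234$ and $f=14$. Take the tree $\{12,13,24\}$. Its fundamental cycles are two triangles and the cycle $1243$, which avoids $f$.

As some cycle is unbalanced, $z$ is not a loop, and $M$ has rank four. So the tree spans a hyperplane of $M$. By $(*)$, this hyperplane omits exactly three elements of $Z$, and Lemma~\ref{lem:parity} applies.
\end{proof}

To find these matroids inside a large one, we move from one theta to another.

\begin{lemma}\label{lem:theta}
Let $N$ be a 3-connected regular matroid.
\begin{enumerate}
\item[(i)] If $N$ has at least four elements, then every theta is contained in a tetrahedron.
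\item[(ii)] Any two thetas are joined by a sequence of thetas in which consecutive terms lie in a common tetrahedron.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), let $\Theta$ have series classes $P_1,P_2,P_3$. As $N$ is simple, we may assume that $|P_1|\ge2$. Apply Lemma~\ref{lem:link} in $N$ with $A=P_1$ and $B=P_2\cup P_3$. Here $\kappa\ge2$ by 3-connectivity, and $r(A)+r(B)=r(\Theta)+1$. So $|D|>r(N/\Theta)$, and $D$ contains a circuit $Q$ of $N/\Theta$. This set is independent in both $N/A$ and $N/B$.

The binary cycle space of $N|(\Theta\cup Q)$ has a basis
\[P_1\cup P_2,\qquad P_1\cup P_3,\qquad Q\cup S_1\cup S_2\cup S_3\qquad(S_i\subseteq P_i).\]
Say that $P_i$ is \emph{split} if $\emptyset\ne S_i\ne P_i$. If $P_1$ were not split, then adding some of the first two basis vectors to the third would give a cycle containing $Q$ inside $Q\cup B$. If neither $P_2$ nor $P_3$ were split, we would similarly obtain one inside $Q\cup A$. Both are impossible, so at least two classes are split.

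The matrix whose rows are these three basis vectors represents the dual of $N|(\Theta\cup Q)$ over $\F_2$. Its columns are $(0,0,1)$ on $Q$, and have the forms $(1,1,\cdot)$, $(1,0,\cdot)$ and $(0,1,\cdot)$ on $P_1$, $P_2$ and $P_3$. On a split class both last entries occur. So there are no zero columns and at least six distinct ones. Since $N$ is regular, there are not seven. The dual is therefore a parallel extension of $M(K_4)$, which is self-dual, and $\Theta\cup Q$ is a tetrahedron.

We prove (ii) by induction on $|E(N)|$. With at most three elements there is at most one theta. Otherwise we use a theorem of Cunningham~\cite{Cu} and Seymour~\cite{Se}, in its dual form: a non-empty 3-connected matroid $N$ has an element $f$ such that the cosimplification of $N\sm f$ is 3-connected. The thetas and tetrahedra of this cosimplification correspond to those of $N\sm f$. By induction, all thetas avoiding $f$ are joined to one another. A theta containing $f$ lies in a tetrahedron by (i), and deleting the series class of $f$ from that tetrahedron leaves a theta avoiding $f$.
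\end{proof}

\begin{lemma}\label{lem:wheel}
Let $q\equiv2\pmod4$ and $q>2$. A non-regular 3-connected matroid with a $\mathcal W_{q+1}$-minor has a minor on at most $q+2$ elements that is not $q$-entropic.
\end{lemma}
\begin{proof}
By Seymour's splitter theorem~\cite{Se,Ox}, there is a sequence of 3-connected matroids leading from a largest wheel minor to the given matroid, each a single-element deletion or contraction of the next. Let $L$ be its first non-regular term. If $L$ is binary, then it has an $F_7$- or $F_7^*$-minor by Tutte's theorem~\cite{Ox}, and Lemma~\ref{lem:fano} finishes the proof. Assume that $L$ is not binary. For one choice of $M\in\{L,L^*\}$ and some element $z$, the matroid $N=M/z$ is regular and 3-connected and has a $\mathcal W_{q+1}$-minor, since wheels are self-dual.

We claim that $N$ has a skew theta. By a theorem of Bixby~\cite{Bi}, every element of a connected non-binary matroid belongs to a $U_{2,4}$-minor. So $(M/J)|\{z,a,b,c\}\cong U_{2,4}$ for some independent set $J$ and elements $a,b,c$. The binary matroid $N|(J\cup\{a,b,c\})$ has nullity two and contracts to $U_{1,3}$. Deleting its coloops therefore leaves a theta. Its three circuits lie in $J\cup\{a,b\}$, $J\cup\{a,c\}$ and $J\cup\{b,c\}$, which are independent in $M$. This proves the claim.

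Given a tetrahedron $T$ of $N$, form $M_T$ from $M|(T\cup z)$ by contracting all but one element of each series class of $N|T$. Then $M_T$ has seven elements and $M_T/z\cong M(K_4)$. By $(*)$, a cycle of this $K_4$ is balanced exactly when the corresponding circuit of $N|T$ is. There are three cases.

Suppose that $M=L^*$. By Lemma~\ref{lem:theta}(i), some tetrahedron $T$ contains a skew theta. By Lemma~\ref{lem:seven}, the minor $(M_T)^*$ of $L$ is not $q$-entropic.

Suppose that $M=L$ and that $N$ has a balanced circuit $Z$. Since $N$ is connected and $Z\ne E(N)$, some circuit $Q$ of $N/Z$ is not a circuit of $N$. Then $N|(Z\cup Q)$ is connected, binary and of nullity two, so $Z\cup Q$ is a theta that is not skew. By Lemma~\ref{lem:theta}(ii), some tetrahedron $T$ contains both a skew theta and a theta that is not skew. By Lemma~\ref{lem:seven}, $M_T$ is not $q$-entropic.

Finally, suppose that $M=L$ and that no circuit of $N$ is balanced. The spokes of the wheel give a minor $(N/J)|S\cong U_{1,q+1}$ with $J$ independent in $N$. For distinct $a,b\in S$, the set $J\cup\{a,b\}$ contains exactly one circuit of $N$, so it is independent in $M$ by $(*)$. The sets $J\cup\{a,z\}$ are independent as well, and $S\cup z$ has rank two in $M/J$. Hence $(M/J)|(S\cup z)\cong U_{2,q+2}$, which is not $q$-entropic.
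\end{proof}

We also need two standard constructions, valid for every $q$.

\begin{lemma}\label{lem:sums}
Regular matroids are $q$-entropic, and so are direct sums and 2-sums of $q$-entropic matroids.
\end{lemma}
\begin{proof}
For a regular matroid, take the row module over $\mathbb Z_q$ of a totally unimodular representation of full row rank. Every basis has determinant $\pm1$. Thus independent sets of coordinates are uniform, and they determine the coordinates in their closure. For a direct sum, take independent random vectors.

For a 2-sum of $(E_1,r_1)$ and $(E_2,r_2)$ with basepoint $p$, take the two random vectors with a common variable $\xi_p$, conditionally independent given $\xi_p$. Let $S_i\subseteq E_i\sm p$. If some $S_i$ spans $p$, the entropy of $S_1\cup S_2$ is $r_1(S_1\cup p)+r_2(S_2\cup p)-1$. Otherwise $\xi_{S_1}$, $\xi_{S_2}$ and $\xi_p$ are independent, and the entropy is $r_1(S_1)+r_2(S_2)$. This is the rank function of the 2-sum.
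\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rota}]
Part (ii) follows from Lemma~\ref{lem:wheel}. For $q=2$, part (i) holds because the 2-entropic matroids are the binary ones~\cite{BC,AS}. Let $q>2$, and let $M$ be an excluded minor with more than $q+2$ elements. Then $M$ has no $U_{2,q+2}$- or $U_{q,q+2}$-minor. A matroid that is not 3-connected is a direct sum or 2-sum of matroids isomorphic to proper minors of it~\cite{Ox}. So by Lemma~\ref{lem:sums}, $M$ is 3-connected and not regular. By Lemma~\ref{lem:wheel}, it has no $\mathcal W_{q+1}$-minor. Wheels are planar, so Theorem~\ref{thm:grid} bounds the branch-width of $M$ in terms of $q$. Theorem~\ref{thm:wqo}(ii) leaves finitely many possibilities for $M$.
\end{proof}

\section{Comments for General \boldmath{$q$}}

The alphabet must be fixed in Theorem~\ref{thm:wqo}. Reference~\cite{GGW02} gives an infinite antichain of linear matroids of branch-width three, and each of them is representable over some finite field and hence entropic.

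Theorem~\ref{thm:rota}(ii) fails for every $q\not\equiv2\pmod4$. Add an element freely on the line of a triangle of $M(K_n)$, with $n$ large. The resulting matroid is 3-connected, non-binary and representable over every field with at least three elements. Every maximal prime power dividing $q$ is at least three, so a product of linear codes shows that it is $q$-entropic. We expect Theorem~\ref{thm:rota}(i) to hold for all $q$, but our argument does not show this. For $q=5$ it is Rota's conjecture for $\F_5$, by Reference~\cite{KK5}.

Our proofs give no bound on the size of the excluded minors, and explicit lists will be hard to obtain. For $n\ge3$, the matroid $U_{2,n}$ is $q$-entropic exactly when there are $n-2$ mutually orthogonal Latin squares of order $q$. So the list for a given $q$ determines the maximum number of such squares. For $q=10,14,18,\dots$ this number is at least two~\cite{BSP}, and the classes in Theorem~\ref{thm:rota} are then strictly larger than the class of regular matroids.

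\section{Application: Rounding Entropies to Matroids}

One motivation of Abbe and Spirkl~\cite{AS} comes from polarization, which produces distributions whose entropies are close to integers. For a fixed number of variables, compactness shows that sufficiently small errors can be rounded away to give a $q$-entropic matroid. A finite list of excluded minors makes the tolerance independent of the number of variables.

\begin{theorem}
For all $q\ge2$ and $k\ge1$ there is $\varepsilon>0$ with the following property. Let $(\xi_e)_{e\in E}$ be any finite family of random variables with values in $[q]$, and suppose that $H(\xi_S)$ is within $\varepsilon$ of an integer $r(S)$ for every $S\subseteq E$. Then $M=(E,r)$ is a matroid, and it is $q$-entropic if its branch-width is at most $k$. If $q\equiv2\pmod4$, then $\varepsilon$ can be chosen to depend only on $q$, and no condition on branch-width is needed.
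\end{theorem}
\begin{proof}
Each rank axiom holds for $H$ and involves at most four of its values. So for $\varepsilon<1/4$ the axioms hold for the integers $r(S)$. Suppose that $M$ is not $q$-entropic. By Theorem~\ref{thm:wqo} or Theorem~\ref{thm:rota}, it has a minor $N=(M/C)|E'$ from a fixed finite list of matroids that are not $q$-entropic. For a distribution $\nu$ on $[q]^{E'}$, let $H_\nu(S)$ be the entropy of its marginal on $S$, and put
\[
\delta_N(\nu)=\sum_{J\text{ independent in }N}\Bigl(\bigl(|J|-H_\nu(J)\bigr)+\bigl(H_\nu(\cl_N J)-H_\nu(J)\bigr)\Bigr).
\]
All the differences are non-negative. If they all vanished, $H_\nu$ would be the rank function of $N$. By compactness, $\delta_N$ has a positive minimum $c_N$.

Let $\nu$ be the random conditional distribution of $\xi_{E'}$ given $\xi_C$. The expectation of $H_\nu(S)$ is $H(\xi_{S\cup C})-H(\xi_C)$. Each difference in $\delta_N(\nu)$ therefore has expectation at most $2\varepsilon$, and $c_N\le4\varepsilon\,2^{|E'|}$. For sufficiently small $\varepsilon$, this fails for every $N$ on the list.
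\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} E. Abbe and S. Spirkl, Entropic matroids and their representation, arXiv:1909.12175 (2019).
\bibitem{ABH} J. Acz\'el, V. D. Belousov and M. Hossz\'u, Generalized associativity and bisymmetry on quasigroups, \emph{Acta Math. Acad. Sci. Hungar.} 11 (1960).
\bibitem{BBFM} A. Beimel, A. Ben-Efraim, O. Farr\`as and A. Moya, work on ideal secret-sharing schemes with domains of sizes four and six, as reported in References~\cite{KK4,KK5}.
\bibitem{BC} A. Beimel and B. Chor, Universally ideal secret-sharing schemes, \emph{IEEE Trans. Inform. Theory} 40 (1994).
\bibitem{Bi} R. E. Bixby, $\ell$-matrices and a characterization of binary matroids, \emph{Discrete Math.} 8 (1974).
\bibitem{BSP} R. C. Bose, S. S. Shrikhande and E. T. Parker, Further results on the construction of mutually orthogonal Latin squares and the falsity of Euler's conjecture, \emph{Canad. J. Math.} 12 (1960).
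\bibitem{BD} E. F. Brickell and D. M. Davenport, On the classification of ideal secret sharing schemes, \emph{J. Cryptology} 4 (1991).
\bibitem{Cu} W. H. Cunningham, On matroid connectivity, \emph{J. Combin. Theory Ser. B} 30 (1981).
\bibitem{FMN} D. Funk, D. Mayhew and M. Newman, Tree automata and pigeonhole classes of matroids: I, \emph{Algorithmica} 84 (2022).
\bibitem{GK} P. G\'acs and J. K\"orner, Common information is far less than mutual information, \emph{Problems Control Inform. Theory} 2 (1973).
\bibitem{GGW02} J. Geelen, B. Gerards and G. Whittle, Branch-width and well-quasi-ordering in matroids and graphs, \emph{J. Combin. Theory Ser. B} 84 (2002), 270--290.
\bibitem{GGW07} J. Geelen, B. Gerards and G. Whittle, Excluding a planar graph from GF$(q)$-representable matroids, \emph{J. Combin. Theory Ser. B} 97 (2007), 971--998.
\bibitem{GGW14} J. Geelen, B. Gerards and G. Whittle, Solving Rota's conjecture, \emph{Notices Amer. Math. Soc.} 61 (2014).
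\bibitem{GW} J. Geelen and G. Whittle, Branch-width and Rota's conjecture, \emph{J. Combin. Theory Ser. B} 86 (2002), 315--330.
\bibitem{HP} M. Hall and L. J. Paige, Complete mappings of finite groups, \emph{Pacific J. Math.} 5 (1955).
\bibitem{KK4} M. H. Kalantari and S. Khazaei, Four-entropic matroids are quaternary, arXiv:2608.20553 (2026).
\bibitem{KK5} M. H. Kalantari and S. Khazaei, Five-entropic matroids are quinary, arXiv:2611.11970 (2026).
\bibitem{Kr} D. Kr\'al', Decomposition width of matroids, \emph{Discrete Appl. Math.} 160 (2012).
\bibitem{Ma99} F. Mat\'u\v{s}, Matroid representations by partitions, \emph{Discrete Math.} 203 (1999).
\bibitem{Ma18} F. Mat\'u\v{s}, Classes of matroids closed under minors and principal extensions, \emph{Combinatorica} 38 (2018).
\bibitem{Ox} J. Oxley, \emph{Matroid Theory}, 2nd ed., Oxford University Press, 2011.
\bibitem{RS} N. Robertson and P. D. Seymour, Graph minors. IV. Tree-width and well-quasi-ordering, \emph{J. Combin. Theory Ser. B} 48 (1990).
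\bibitem{Se} P. D. Seymour, Decomposition of regular matroids, \emph{J. Combin. Theory Ser. B} 28 (1980).
\bibitem{SA} J. Simonis and A. Ashikhmin, Almost affine codes, \emph{Des. Codes Cryptogr.} 14 (1998).
\end{thebibliography}

\end{document}
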